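# Sharp Rates of Convergence for Generalized Resolvents under Rockafellar's Lipschitz Condition in $L^p$ and $p$-Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast iterations of the generalized resolvent $(I+rBJ)^{-1}$ converge when $B$ is maximal monotone and $B^{-1}$ is Lipschitz continuous at $0$. For $2<p<\infty$ and constant steps, the proximal point algorithm has worst-case error of exact order $n^{-1/(2p-4)}$ in every $L^p$ space of dimension at least three. In a general smooth $p$-uniformly convex space the error is $O(n^{-1/(p(p-2))})$, and this worst-case order is attained by a three-dimensional norm. A restarted Halpern iteration achieves $O(n^{-1/(p-2)})$ in all these spaces. In $L^p[0,1]$, no deterministic method using resolvents with $r\le1$ has a better worst-case order, and none converges linearly for all such operators. Among smooth uniformly convex spaces, Rockafellar's linear rate holds with uniform constants exactly in the $2$-uniformly convex ones.

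## 1. Introduction

Throughout, $E$ is a smooth and uniformly convex real Banach space, $E^*$ is its dual, and $J:E\to E^*$ is the normalized duality mapping. Convex minimization and minimax problems can be written as the search for a zero of a maximal monotone operator $B$. In a Hilbert space the basic tool is the proximal point algorithm
$$x_{n+1}=(I+r_nB)^{-1}x_n.\tag{1.1}$$
Rockafellar [1, Theorem 2] showed that (1.1) converges linearly for constant steps, and superlinearly if $r_n\uparrow\infty$, provided that $B^{-1}$ is Lipschitz continuous at $0$. This means that, for some $l\ge0$ and $\tau\in(0,\infty]$,
$$B^{-1}0=\{v^*\},\qquad \|z^*-v^*\|\le l\|b\|\quad\text{whenever } b\in Bz^*,\ \|b\|\le\tau.\tag{R}$$
The optimal linear factor in Hilbert spaces is studied by Tao and Yuan [2].

Banach space versions of (1.1) were developed by Kohsaka and Takahashi [3], Kamimura et al. [4], and Li and Song [5]. For $B\subset E^*\times E$, Ibaraki and Takahashi [6, 7] introduced the generalized resolvent $J_r=(I+rBJ)^{-1}$ and the Mann iteration
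$$x_1=x,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n.\tag{1.2}$$
Plubtieng and Sriprad [8] added an anchor in the manner of Kim and Xu [9]:
$$x_{n+1}=\beta_nx+(1-\beta_n)\bigl(\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n\bigr).\tag{1.3}$$
Following [5], they estimated the convergence to $v=J^{-1}v^*$ under (R), assuming $r_n\to\infty$. For $\alpha_n=\beta_n=0$, their explicit bound on the Bregman distance is $\phi(x_{n+1},v)\le l/r_n$ for large $n$. This leaves open the true rate, the case of bounded steps, and the question whether Rockafellar's theorem survives.

More recently, Pischke [10] obtained quantitative results for the scheme of [4] in terms of general moduli. Azizian et al. [11] showed that explicit Bregman methods in finite dimensions converge linearly or polynomially, according to the geometry at the solution. They assume strong monotonicity at the solution. Condition (R) also admits skew operators, for which that assumption fails.

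In this paper we find the rates under (R). Let $E$ be $p$-uniformly convex with $p>2$, and take $r_n\equiv1$ for simplicity.

1. If $\sup\alpha_n<1$, the error of (1.2) is $O(n^{-1/(p(p-2))})$. For $\alpha_n\equiv0$, this is the exact worst-case order in a suitable three-dimensional space (Theorems 3.3 and 4.3).
2. In $L^p$, whose modulus of convexity has the same power type, the error is $O(n^{-1/(2p-4)})$. This is exact in dimension at least three (Corollary 3.4 and Theorem 4.2).
3. With suitable weights, (1.3) has error $O(n^{-1/(p-1)})$, so the anchor accelerates the algorithm in $L^p$ when $p>3$. Renewing the anchor gives $O(n^{-1/(p-2)})$ (Theorem 3.5).
4. In $L^p[0,1]$ the last order is optimal among all deterministic methods using resolvents with $r\le1$. Each such method also fails to converge linearly for some fixed operator satisfying (R) (Theorem 4.4).

Section 5 treats convex minimization and shows that uniform rates characterize the power type of the modulus of convexity.

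The rate in $L^p$ comes from comparing a block of iterations with a single long resolvent step. This comparison is a discrete Bregman analogue of an inequality of Brezis [12] for semigroups. Restarted Halpern iterations were used in Hilbert spaces by Diakonikolas [13] and by Park and Ryu [14]. The proof of Theorem 4.4 adapts the rotation argument of Nemirovsky [15], and uses a shift operator as in [14].

## 2. Preliminaries

The mapping $J$ is bijective, and $J^{-1}$ is the duality mapping of $E^*$. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
This function is nonnegative and convex in $x$. Writing $\hat x=x/\|x\|$ for $x\neq0$, we have
$$\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle,\tag{2.1}$$
$$\phi(x,y)=(\|x\|-\|y\|)^2+\|x\|\|y\|\,\phi(\hat x,\hat y).\tag{2.2}$$
By (2.1) and the monotonicity of $J$,
$$\phi(x,y)\le\phi(x,z)\quad\text{for } y\in[x,z].\tag{2.3}$$

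Let $2\le p<\infty$ and $q=p/(p-1)$. The space $E$ is *$p$-uniformly convex* if its modulus of convexity satisfies $\delta_E(t)\ge c_Et^p$ for some $c_E>0$. Equivalently, the modulus of smoothness of $E^*$ is $O(t^q)$ [16, Section 1.e]. The spaces $L^p$ and the Schatten classes $S_p$ are smooth and $p$-uniformly convex. In $L^p$ we also have [17]
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+(p-1)\|y\|^2.\tag{2.4}$$

**Lemma 2.1** (see [6, 7]). *Let $B\subset E^*\times E$ be maximal monotone. For $x\in E$ and $r>0$ there is exactly one $z=J_rx$ with $(x-z)/r\in BJz$. If $0\in BJv$, then*
$$\phi(x,J_rx)+\phi(J_rx,v)\le\phi(x,v).$$

**Lemma 2.2.** *Let $E$ be $p$-uniformly convex and let $\|x\|,\|y\|,\|z\|\le M$. Then*
$$\|x-y\|^p\le C_0M^{p-2}\phi(x,y),\tag{2.5}$$
$$\phi(x,z)\le2\phi(x,y)+C\|Jy-Jz\|^q.\tag{2.6}$$
*Here $C_0$ depends only on $p$ and $c_E$, and $C$ only on $p$ and $C_0M^{p-2}$.*

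*Proof.* Inequality (2.5) is clear if $x=0$ or $y=0$. Otherwise,
$$\phi(\hat x,\hat y)=4-2\langle\hat x+\hat y,J\hat y\rangle\ge4c_E\|\hat x-\hat y\|^p,$$
$$\|x-y\|\le\bigl|\|x\|-\|y\|\bigr|+\min\{\|x\|,\|y\|\}\,\|\hat x-\hat y\|,$$
and (2.5) follows from (2.2).

Put $\eta=\|Jy-Jz\|$. Then $\phi(y,z)\le2\langle y-z,Jy-Jz\rangle\le C\phi(y,z)^{1/p}\eta$, so $\phi(y,z)\le C\eta^q$. By (2.5) and Young's inequality, $2\|x-y\|\eta\le\phi(x,y)+C\eta^q$. Now use (2.1). □

We say that $E$ has the *chain property* if there is $\Gamma$ such that
$$\phi(y_0,y_L)\le\Gamma L\sum_{i=0}^{L-1}\phi(y_i,y_{i+1})\tag{2.7}$$
for all $L\ge1$ and $y_0,\dots,y_L\in E$. This property passes to closed subspaces.

**Lemma 2.3.** *The spaces $L^p$ and $S_p$ have the chain property.*

*Proof.* Write $t^{\langle a\rangle}=|t|^a\operatorname{sgn}t$. We use the familiar fact that
$$F_1(s,t)=|s|^p-ps\,t^{\langle p-1\rangle}+(p-1)|t|^p,\qquad F_2(s,t)=\bigl(s^{\langle p/2\rangle}-t^{\langle p/2\rangle}\bigr)^2$$
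are comparable up to constants depending on $p$. Indeed, both are even and $p$-homogeneous, and they agree for $t=0$. For $t=1$ they are positive when $s\ne1$, and their ratio has finite positive limits as $s\to1$ and as $|s|\to\infty$.

Let $\Psi x=\|x\|\hat x^{\langle p/2\rangle}$, $\Psi0=0$, be the norm-preserving Mazur map from $L^p$ to $L^2$. For unit vectors,
$$\tfrac p2\,\phi(x,y)=\int F_1(x,y),\qquad\|\Psi x-\Psi y\|_2^2=\int F_2(x,y).$$
By (2.2), applied in both spaces, $\phi(x,y)$ is comparable to $\|\Psi x-\Psi y\|_2^2$ for all $x,y$. The triangle and Cauchy–Schwarz inequalities give (2.7).

For self-adjoint $x,y\in S_p$ with eigenvalues $s_i,t_j$ and orthonormal eigenbases $\{e_i\},\{f_j\}$, the same formulas hold with $\int F_k(x,y)$ replaced by $\sum_{i,j}|\langle e_i,f_j\rangle|^2F_k(s_i,t_j)$. Finally, $x\mapsto2^{-1/p}\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$ is a real linear isometry into the self-adjoint part. □

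**Lemma 2.4.** *Let $\nu>0$ and let $\{a_n\}$ be nonnegative and nonincreasing. Suppose that for each $n\ge n_0$, either $a_{2n}\le C_1n^{-\nu}$ or $a_{2n}\le2^{-\nu}a_n$. Then $a_n\le Cn^{-\nu}$, where $C$ depends only on $\nu,n_0,C_1$ and a bound for $a_1$.*

*Proof.* We have $(2n)^\nu a_{2n}\le\max\{2^\nu C_1,n^\nu a_n\}$. This gives the bound for $n=2^jn_0$, and monotonicity gives it for all $n$. □

## 3. Convergence Theorems

In this section $E$ is $p$-uniformly convex, $B\subset E^*\times E$ is maximal monotone and satisfies (R), and $v=J^{-1}v^*$. The initial point $x$ and the solution satisfy $\|x\|,\|v\|\le M$. The letters $c,C$ denote positive constants which depend only on $E,p,l,\tau,M$ and the parameters named in the statements. Thus all estimates are uniform in $B$ and $x$.

The set $\Omega=\{y:\phi(y,v)\le\phi(x,v)\}$ is convex, lies in the ball of radius $3M$, and is invariant under every $J_r$. All iterates below stay in $\Omega$. Treating the cases $\|y-J_ry\|/r\le\tau$ and $\|y-J_ry\|/r>\tau$ separately, we obtain
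$$\|JJ_ry-v^*\|\le\max\Bigl\{l,\frac{4M}\tau\Bigr\}\frac{\|y-J_ry\|}r\le\frac Cr\,\phi(y,J_ry)^{1/p}\tag{3.1}$$
for $y\in\Omega$ and $r>0$. For $a>0$ put $K(a)=a^{-(p-2)/p}$.

**Lemma 3.1.** *If $y\in\Omega$, $a=\phi(y,v)>0$ and $r>0$, then*
$$\phi(y,J_ry)\ge c\,a\min\{1,(r/K(a))^p\}.$$

*Proof.* Put $d=\phi(y,J_ry)$. By (2.6) and (3.1), $a\le2d+Cr^{-q}d^{1/(p-1)}$. Hence $d\ge a/4$ or $d\ge cr^pa^{p-1}$. □

The next lemma uses neither (R) nor the power type of $E$.

**Lemma 3.2.** *Let $\{x_n\}$ be generated by (1.2) with $\alpha_n\in[0,1]$, and put $z_k=J_{r_k}x_k$. If $\sum_{k=m}^n(1-\alpha_k)r_k\ge2R>0$, then*
$$\phi(x_m,J_Rx_m)\le2\max_{m\le k\le n}\phi(x_m,z_k).$$

*Proof.* Let $w=J_Rx_m$ and denote the maximum by $\Delta$. We may assume $\phi(x_m,w)>\Delta$. The monotonicity of $B$ gives
$$2\langle x_k-z_k,Jz_k-Jw\rangle\ge\frac{2r_k}R\langle x_m-w,Jz_k-Jw\rangle.$$
By (2.1), the left side is at most $\phi(x_k,w)-\phi(z_k,w)$, while
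$$2\langle x_m-w,Jz_k-Jw\rangle=\phi(x_m,w)+\phi(w,z_k)-\phi(x_m,z_k)\ge\phi(x_m,w)-\Delta.$$
The convexity of $\phi(\cdot,w)$ now yields
$$\phi(x_{k+1},w)\le\phi(x_k,w)-\frac{(1-\alpha_k)r_k}R\bigl(\phi(x_m,w)-\Delta\bigr).$$
Summing over $m\le k\le n$, we get $0\le\phi(x_m,w)-2(\phi(x_m,w)-\Delta)$. □

**Theorem 3.3.** *Let $p>2$. Take $s=p$ in general, and $s=2$ if $E$ has the chain property. Let $\{x_n\}$ be generated by (1.2), where $0\le\alpha_n\le\bar\alpha<1$ and $r_n\ge rn^\sigma$ for some $r>0$ and $\sigma>-1/s$. Then*
$$\|x_n-v\|\le C\phi(x_n,v)^{1/p}\le Cn^{-(\sigma+1/s)/(p-2)}.\tag{3.2}$$

*Proof.* Put $z_k=J_{r_k}x_k$, $a_k=\phi(x_k,v)$ and $d_k=\phi(x_k,z_k)$. By Lemma 2.1,
$$a_{k+1}\le a_k-(1-\bar\alpha)d_k.\tag{3.3}$$
We apply Lemma 2.4 with $\nu=p(\sigma+1/s)/(p-2)$. Let $\varepsilon>0$ be a small constant, to be chosen below. If $a_{2n}=0$ or $K(a_{2n})>\varepsilon n^{\sigma+1/s}$, the first alternative of that lemma holds with $C_1=\varepsilon^{-p/(p-2)}$. So assume that
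$$R:=K(a_{2n})\le\varepsilon n^{\sigma+1/s}.\tag{3.4}$$
For $n\le k\le2n$ we have $K(a_k)\le R$ and $r_k\ge r'n^\sigma$, where $r'=r\min\{1,2^\sigma\}$. In the two cases below, the constants do not depend on $\varepsilon$.

*Case 1: $s=p$.* Lemma 3.1, (3.3) and (3.4) give
$$a_{2n}\le a_n\exp\bigl(-cn\min\{1,(n^\sigma/R)^p\}\bigr)\le a_n\exp\bigl(-c\min\{n,\varepsilon^{-p}\}\bigr).\tag{3.5}$$

*Case 2: $s=2$.* Put
$$L=\Bigl\lceil\frac{2R}{(1-\bar\alpha)r'n^\sigma}\Bigr\rceil\le1+C\varepsilon\sqrt n.$$
Then $L\le n$ if $\varepsilon\le1$ and $n$ is large. Let $n\le m\le2n-L$. For $m\le k<m+L$, apply (2.7) to the chain $x_m,\dots,x_k,z_k$. By (2.3) and (3.3),
$$\phi(x_m,z_k)\le\Gamma L\sum_{i=m}^{m+L-1}d_i\le CL(a_m-a_{m+L}).$$
Since $R\ge K(a_m)$, Lemmas 3.1 and 3.2 imply
$$ca_m\le\phi(x_m,J_Rx_m)\le CL(a_m-a_{m+L}).$$
Thus $a_{m+L}\le e^{-c/L}a_m$. At least $n/(2L)$ consecutive blocks of length $L$ fit between $n$ and $2n$, so
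$$a_{2n}\le a_n\exp(-cn/L^2)\le a_n\exp\bigl(-c(n^{-1/2}+C\varepsilon)^{-2}\bigr).$$

In both cases $a_{2n}\le2^{-\nu}a_n$ once $\varepsilon$ is small enough and $n$ is large enough. Lemma 2.4 and (2.5) complete the proof. □

Taking $\sigma=0$ and using Lemma 2.3, we get the following result.

**Corollary 3.4.** *Let $E$ be a closed subspace of $L^p$ or $S_p$, where $p>2$, and let $B$ be maximal monotone and satisfy (R). If $\alpha_n\in[0,\bar\alpha]$ with $\bar\alpha<1$ and $\inf r_n>0$, then (1.2) satisfies $\|x_n-v\|=O(n^{-1/(2p-4)})$.*

We next add an anchor. The resulting algorithms need no knowledge of $l$, $\tau$ or $M$.

**Theorem 3.5.** *Let $p>2$ and fix an integer $m$ with $5e^{-m}<2^{-p/(p-2)}$. Put $y_0=x$. For $j=1,2,\dots$, let stage $j$ consist of $m2^j$ consecutive steps*
$$y_{n+1}=J_1\bigl(2^{-j}u_j+(1-2^{-j})y_n\bigr).\tag{3.6}$$

(i) *If $u_j=x$ for all $j$, then $\|y_n-v\|\le Cn^{-1/(p-1)}$.*

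(ii) *If $u_j$ is the iterate at which stage $j$ begins, then $\|y_n-v\|\le Cn^{-1/(p-2)}$.*

*Proof.* Fix $j$, and put $\beta=2^{-j}$ and $w=J_{1/\beta}u_j$. For a step of stage $j$, let $\tilde y=\beta w+(1-\beta)y_n$. We have
$$\beta u_j+(1-\beta)y_n-y_{n+1}\in BJy_{n+1},\qquad\beta(u_j-w)\in BJw.$$
Hence $\langle\tilde y-y_{n+1},Jy_{n+1}-Jw\rangle\ge0$, and (2.1) gives
$$\phi(y_{n+1},w)\le\phi(\tilde y,w)\le(1-\beta)\phi(y_n,w).$$
By (3.1) and Lemma 2.1,
$$\eta:=\|Jw-v^*\|\le C2^{-j}\phi(u_j,v)^{1/p}.$$
Let $A_j$ be the value of $\phi(\cdot,v)$ at the beginning of stage $j$. Using (2.6) twice, we see that the iterate $y$ obtained after $i$ steps of the stage satisfies
$$\phi(y,v)\le4(1-\beta)^iA_j+C\eta^q.\tag{3.7}$$
In particular, $A_{j+1}\le4e^{-m}A_j+C\eta^q$.

In case (i), $C\eta^q\le C2^{-j\nu}$ with $\nu=p/(p-1)$. In case (ii), Young's inequality gives
$$C\eta^q\le C2^{-jq}A_j^{1/(p-1)}\le e^{-m}A_j+C2^{-j\nu},\qquad\nu=\frac p{p-2}.$$
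In both cases $A_{j+1}\le5e^{-m}A_j+C2^{-j\nu}$ and $5e^{-m}<2^{-\nu}$. Therefore $A_j\le C2^{-j\nu}$, and (3.7) extends this bound to the whole stage. The indices in stage $j$ are at most $m2^{j+1}$, so (2.5) gives the assertions. □

In case (i), the arguments of $J_1$ in (3.6) form a sequence (1.3) with $\alpha_n=0$ and $r_n=1$. They differ from $y_n$ by $O(1/n)$ and hence obey the same bound.

## 4. Optimality of the Rates of Convergence

In this section $p>2$. All our examples come from one construction. Let $e^*\in E^*$, let $X$ be a closed subspace of $E^*$, and let $\pi:E\to X^*$ be the restriction map, which is onto and has norm at most one. For $A\subset X\times X^*$ and $u\in X$, put
$$B_A=\{(e^*+u,b):u\in X,\ \pi b\in Au\},\qquad G(u)=\pi J^{-1}(e^*+u).$$
Thus $G$ is the derivative of $u\mapsto\frac12\|e^*+u\|^2$ on $X$.

**Lemma 4.1.** *If $A$ is maximal monotone, then so is $B_A$. Its resolvent is $J_rx=J^{-1}(e^*+u)$, where $u$ is the unique solution of*
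$$\pi x\in G(u)+rAu.\tag{4.1}$$
*If $0\in Aw$ and $\|u-w\|\le l\|\xi\|$ whenever $\xi\in Au$, then $B_A$ satisfies (R) with this $l$, with $\tau=\infty$ and with $v^*=e^*+w$.*

*Proof.* Clearly $B_A$ is monotone. Let $(z^*,b)$ be monotonically related to $B_A$. The values of $B_A$ are invariant under translation by $\ker\pi$, so $z^*-e^*$ annihilates $\ker\pi$ and belongs to $X$. Since $\pi$ is onto, $(z^*-e^*,\pi b)$ is monotonically related to $A$ and hence belongs to $A$. This proves maximality. The other assertions follow from Lemma 2.1 and $\|\pi b\|\le\|b\|$. □

**Theorem 4.2.** *Let $E$ be an $L^p$ space of dimension at least three. There are a maximal monotone $B$ satisfying (R) with $l=1$, $\tau=\infty$, and a point $x$, with $\|x\|=\|v\|=1$, such that for all choices of $\alpha_n\in[0,1]$ and $r_n>0$ the sequence (1.2) satisfies*
$$\|x_n-v\|\ge\Bigl(1+4(p-1)(p-2)\sum_{k<n}r_k^2\Bigr)^{-1/(2p-4)}.\tag{4.2}$$

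*Proof.* Take three disjointly supported unit vectors in $E^*=L^q$. Let $e^*$ be the first, and let $X=\ell_q^2$ be the span of the other two. Then
$$G(u)=(1+\|u\|^q)^{2/q-1}\bigl(u_1^{\langle q-1\rangle},u_2^{\langle q-1\rangle}\bigr),\qquad\|u\|\le\|G(u)\|^{p-1}.$$
Define $A:\ell_q^2\to\ell_p^2$ by $Au=2(-u_2,u_1)$. It is skew, and $\|u\|\le\|Au\|\le2\|u\|$. Let $B=B_A$, so that $\pi v=0$, and choose $x$ with $\|x\|=\|\pi x\|=1$.

Put $\xi_n=\pi x_n$. Let $u$ solve (4.1) for $x_n$ and $r_n$, and put $\zeta=G(u)$. Then
$$\xi_n=\zeta+r_nAu,\qquad\xi_{n+1}=\zeta+\alpha_nr_nAu.$$
The duality mapping of $\ell_p^2$ sends $\zeta$ to a multiple of $u$, which annihilates $Au$. Hence $\|\zeta\|\le\|\xi_{n+1}\|$, and (2.4) gives
$$\|\xi_n\|^2\le\|\xi_{n+1}\|^2\bigl(1+4(p-1)r_n^2\|\xi_{n+1}\|^{2p-4}\bigr).$$
In particular, no $\xi_n$ vanishes. Since $(1+t)^{2-p}\ge1-(p-2)t$ for $t\ge0$, we obtain
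$$\|\xi_{n+1}\|^{4-2p}\le\|\xi_n\|^{4-2p}+4(p-1)(p-2)r_n^2.$$
Sum these inequalities and use $\|x_n-v\|\ge\|\xi_n\|$. □

Thus (3.2) with $s=2$ is exact in these spaces for $r_n=n^\sigma$ and every $\sigma>-1/2$. Convergence can fail if $\sum r_n^2<\infty$, in agreement with the condition of Brézis and Lions [18] in Hilbert spaces.

We next show that the modulus of convexity alone cannot give more than $s=p$.

**Theorem 4.3.** *There are a smooth, $p$-uniformly convex, three-dimensional space $E$ and constants $l,c>0$ with the following property. For each $n\ge1$ there are a maximal monotone $B$ satisfying (R) with this $l$ and $\tau=\infty$, and a point $x$, such that $\|v\|=1$, $\|x\|\le2$ and*
$$\|J_1^nx-v\|\ge cn^{-1/(p(p-2))}.$$

*Proof.* We identify $\mathbb R^2$ with $\mathbb C$ and use the real inner product. Constants depend only on $p$.

*Step 1: almost polygonal norms.* Let $k$ be a large even integer and $\theta=2\pi/k$. Let $P=\max_j|\langle\cdot,n_j\rangle|$ be the gauge of the regular polygon with vertices $e^{ij\theta}$, where $n_j$ is the functional equal to $1$ on the $j$th edge. Put $N_0^2=P^2+k^{2-p}|\cdot|^2$.

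Let $g$ tend to $1$ along the open edge from $e^{-i\theta}$ to $1$. Since $\nabla P(g)$ equals $1$ on that edge,
$$\frac{\langle e^{-i\theta}g,\nabla N_0(g)\rangle}{N_0(g)}\longrightarrow\frac{1+k^{2-p}\cos\theta}{1+k^{2-p}}>1-20k^{-p}.$$
Fix $g$ for which the quotient exceeds $1-20k^{-p}$. Now replace $P$ by $P_m=(\sum_j|\langle\cdot,n_j\rangle|^m)^{1/m}$. Gradients of convergent convex functions converge wherever the limit is differentiable. Hence, for large $m$, the strict inequality persists, and
$$|\xi|^2\le P_m(\xi)^2\le(1+Ck^{-2})|\xi|^2.$$
Put $N_k^2=P_m^2+k^{2-p}|\cdot|^2$, rescale $g$ so that $N_k(g)=1$, and let $f=\nabla N_k(g)$. The norm $N_k$ is smooth and invariant under rotation by $\theta$, and
$$1-20k^{-p}\le\kappa:=\langle e^{-i\theta}g,f\rangle\le1.\tag{4.3}$$
Also $N_k\to|\cdot|$ uniformly on the unit circle.

If $N_k(\xi)=N_k(\eta)=1$ and $t=|\xi-\eta|$, then
$$1-N_k\Bigl(\frac{\xi+\eta}2\Bigr)^2\ge\frac{k^{2-p}t^2}4+\max\Bigl\{0,\frac{t^2}4-Ck^{-2}\Bigr\}\ge ct^p.$$
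The last inequality follows from the first term if $t^2\le8Ck^{-2}$, and from the second otherwise. So $N_k$ is $p$-uniformly convex with a constant independent of $k$.

*Step 2: one norm containing all scales.* Choose $\lambda,d>0$ so that $\lambda t^2-d=t^p$ at $t=1$ and $t=5$. Put
$$Q_k(\xi)=\lambda N_k(\xi)^2-d-|\xi|^p.$$
Since $t^p$ is a strictly convex function of $t^2$, there is $\gamma>0$ such that, for all large $k$, we have $Q_k>\gamma$ when $2\le|\xi|\le4$, and $Q_k<-\gamma$ when $|\xi|\le1/2$ or $|\xi|\ge6$.

Let $\psi$ be a convex $C^1$ function with $\psi(t)=\max\{t,0\}$ for $|t|\ge\gamma$. Put $\rho_j=20^{-j}$ and $k_j=2\lceil\rho_j^{2-p}\rceil$. For a large $j_0$, define
$$h(\xi)=|\xi|^p+\sum_{j\ge j_0}\rho_j^p\,\psi\bigl(Q_{k_j}(\xi/\rho_j)\bigr).$$
The summands are nonnegative and are supported in the disjoint annuli $\rho_j/2<|\xi|<6\rho_j$. The function $h$ is even and $C^1$, with $h(\xi)\le C|\xi|^p$ and $|\nabla h(\xi)|\le C|\xi|^{p-1}$. We claim that
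$$h(\xi)-h(\eta)-\langle\xi-\eta,\nabla h(\eta)\rangle\ge c|\xi-\eta|^p.\tag{4.4}$$

The function $|\cdot|^p$ satisfies such an inequality [17]. If $\eta$ lies in none of the annuli, this function touches $h$ from below at $\eta$, and (4.4) follows. If $\eta$ lies in the $j$th annulus, the tangent inequality for $\psi$ shows that $h$ is touched from below at $\eta$ by
$$(1-t)|\cdot|^p+t\lambda\rho_j^{p-2}N_{k_j}^2+\text{const}$$
for some $t\in[0,1]$. By (2.5) for $N_{k_j}$, this proves (4.4) for $|\xi|\le C_2\rho_j$, with any fixed $C_2$. If $C_2$ is large and $|\xi|>C_2\rho_j$, the left side of (4.4) is at least $|\xi|^p-C\rho_j^{p-1}|\xi|\ge|\xi|^p/2$. This proves the claim.

Let $E=\mathbb R\times\mathbb C$ have unit ball $\{W\le1\}$, where $W(t,\xi)=t^2+h(\xi)$. This norm is smooth. By (4.4), $W((y+z)/2)\le1-c\|y-z\|^p$ for unit vectors $y,z$. Since $W$ is Lipschitz on the ball, $1-W(y)\le C(1-\|y\|)$ there. Hence $E$ is $p$-uniformly convex.

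*Step 3: slow orbits.* Fix $j\ge j_0$ and write $\rho=\rho_j$, $k=k_j$, $\lambda'=\lambda\rho^{p-2}$ and $d'=d\rho^p$. For $2\rho<|\xi|<4\rho$ we have $h=\lambda'N_k^2-d'$. Consequently
$$\|(t,\xi)\|=\Bigl(\frac{t^2+\lambda'N_k(\xi)^2}{1+d'}\Bigr)^{1/2}\tag{4.5}$$
whenever $|\xi|$ divided by the right side lies in $(2\rho,4\rho)$.

Put $\zeta=\kappa e^{i\theta}$ and $y_n=(1+d',3\rho\zeta^ng)$ for $0\le n\le k^p/120$. By (4.3), $5/6\le\kappa^n\le1$. If $j_0$ is large, then $\|y_n\|\le2$ and (4.5) holds near each $y_n$. Therefore
$$Jy_n=(1,u_n),\qquad u_n=\frac{3\rho\lambda'}{1+d'}\,\zeta^nf,$$
while
$$y_{n-1}-y_n=\bigl(0,\ 3\rho\zeta^n(\zeta^{-1}g-g)\bigr).$$
By the definition of $\kappa$, the vector $\zeta^{-1}g-g$ is orthogonal to $f$. Its length is at least $|g|\sin\theta$. Hence $y_{n-1}-y_n=(0,i\omega u_n)$ for a real number $\omega$ independent of $n$, and $|\omega|\ge c/(k\rho^{p-2})\ge c$.

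Apply Lemma 4.1 with $e^*=(1,0)$, $X=\{0\}\times\mathbb C$ and $Au=i\omega u$. Then $v=(1,0)$, and (R) holds with $l$ independent of $j$. Moreover, $y_n=J_1^ny_0$ and $\|y_n-v\|\ge c\rho_j$ for $n\le k_j^p/120$. Given $n$, the least $j\ge j_0$ with $k_j^p\ge120n$ satisfies $\rho_j\ge cn^{-1/(p(p-2))}$. □

A *deterministic resolvent method* operates as follows. At step $n$ it selects $(x_n,r_n)\in E\times(0,1]$, receives the answer $J_{r_n}x_n$, and announces an approximation $\bar x_n\in E$. Its choices may be arbitrary functions of the answers already received.

**Theorem 4.4.** *Let $E=L^p[0,1]$ and fix a deterministic resolvent method. Let $n_1<n_2<\cdots$ be a finite or infinite sequence of positive integers, and let $m_j>0$ satisfy $\sum_j1/m_j\le1$. Then there is a maximal monotone $B$ satisfying (R) with $l=1$, $\tau=\infty$ and $\|v\|\le2$, such that*
$$\|\bar x_{n_j}-v\|\ge\tfrac12(18m_jn_j)^{-1/(p-2)}\quad\text{for every } j.\tag{4.6}$$

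*Proof. Step 1: a family of operators.* Regard the real Hilbert space $H=\ell_2$ as the Hardy space of power series in $\zeta$ with real coefficients, and let $S$ be multiplication by $\zeta$. Independent Gaussian variables span an isometric copy of $H$ in $L^q$ of any interval. Using disjoint intervals, choose $X=(\bigoplus_jH)_{\ell_q}\subset L^q[0,1]$ and a unit vector $e^*$ supported off all the blocks. Then $X^*=(\bigoplus_jH)_{\ell_p}$ and
$$G(u)_j=(1+\|u\|^q)^{2/q-1}\|u_j\|^{q-2}u_j,\tag{4.7}$$
with $G(u)_j=0$ if $u_j=0$. Put
$$\Lambda_j=18m_jn_j,\qquad a_j=1-\frac1{18n_j},\qquad\eta_j=\Lambda_j^{-1/(2-q)},\qquad w_j=\frac{\eta_j\sqrt{1-a_j^2}}{1-a_j\zeta}.$$
Then $\|w_j\|=\eta_j\le1/m_j$, so $w=(w_j)$ belongs to $X$ and $\|w\|\le1$.

Let $\mathcal N_j$ be the normal cone operator of the closed ball of radius $\eta_j$ in $H$, and define
$$A_jy=\Lambda_j(I-a_jS)(y-w_j)+\mathcal N_j(y).$$
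This operator is maximal monotone, is strongly monotone with constant $\Lambda_j(1-a_j)=m_j$, and has the zero $w_j$. Let $A\subset X\times X^*$ act as $A_j$ on the $j$th block. By the Cauchy–Schwarz inequality,
$$\sum_jm_j\|u_j\|^2\ge\Bigl(\sum_j\|u_j\|\Bigr)^2\ge\|u\|^2.$$
So $A$ is strongly monotone with constant $1$, and $0\in Aw$.

To check maximality, let $(u,\xi)$ be monotonically related to $A$, and put
$$\gamma_j=\inf\{\langle u_j-y,\xi_j-y'\rangle:y'\in A_jy\}.$$
Maximality of $A_j$ gives $\gamma_j\le0$. Testing with pairs which differ from $(w,0)$ only in the first $N$ blocks, we obtain
$$\sum_{j\le N}\gamma_j\ge-\sum_{j>N}\langle u_j-w_j,\xi_j\rangle\longrightarrow0.$$
Hence every $\gamma_j$ is zero, and $\xi\in Au$.

Let $U=(U_j)$ be any family of orthogonal operators on $H$, acting blockwise on $X$ and $X^*$. By Lemma 4.1, the operator $B^U=B_{UAU^{-1}}$ satisfies (R) with $l=1$, $\tau=\infty$ and $v=J^{-1}(e^*+Uw)$. In particular $\|v\|\le2$. Since $G$ commutes with $U$, the answer to a query $(x,r)$ is $J^{-1}(e^*+Uu)$, where
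$$U^{-1}\pi x\in G(u)+rAu.\tag{4.8}$$

*Step 2: what one query reveals.* For a list $\mathbf c=(c_1,\dots,c_d)$ in $[0,1/2]$, put
$$V(\mathbf c)=\Bigl\{\frac{P(\zeta)}{\prod_i(1-c_i\zeta)}:P\text{ a real polynomial},\ \deg P<d\Bigr\}.$$
This space has dimension $d$ and grows when the list is extended.

Suppose that $V(\mathbf c)$ contains the constants and the $j$th block $\xi_j$ of $U^{-1}\pi x$. The elements of $\mathcal N_j(u_j)$ are nonnegative multiples of $u_j$, and $\|u_j\|\le\eta_j$. By (4.7), the $j$th block of (4.8) therefore reads
$$\mu u_j+r\Lambda_j(1-a_j\zeta)u_j=\xi_j+\text{const}$$
for some $\mu\ge\eta_j^{q-2}=\Lambda_j$. If $u_j=0$, any such $\mu$ will do. Since $r\le1$, it follows that
$$u_j\in V(\mathbf c,c'),\qquad c'=\frac{r\Lambda_ja_j}{\mu+r\Lambda_j}\in[0,1/2].\tag{4.9}$$

*Step 3: what remains hidden.* We claim that
$$\operatorname{dist}(w_j,V(\mathbf c))\ge\eta_j/2\quad\text{if } d\le2n_j+1.\tag{4.10}$$
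Let $\Theta(\zeta)=\prod_i(\zeta-c_i)/(1-c_i\zeta)$, which has modulus one on the unit circle. For $y\in V(\mathbf c)$ with numerator $P$, we have on that circle
$$\Theta\,\overline y=\frac{\zeta^dP(1/\zeta)}{\prod_i(1-c_i\zeta)}.$$
The right side is analytic in the closed disc and vanishes at $0$. Hence $\Theta w_j$ is orthogonal to $V(\mathbf c)$, and it has norm $\eta_j$.

Since $w_j$ is a multiple of the reproducing kernel at $a_j$, we have $\langle\Theta w_j,w_j\rangle=\Theta(a_j)\eta_j^2$. Each factor of $\Theta(a_j)$ is at least $1-3(1-a_j)$. Thus $\Theta(a_j)\ge1-3d/(18n_j)\ge1/2$, which proves (4.10).

*Step 4: choice of $U$.* After $k$ queries we keep a family $U$ and subspaces $V_j\subset H$ with two properties.

- Every family which agrees with $U$ on all the $V_j$ produces the same first $k$ answers.
- If $n_j>k$, then $V_j=V(\mathbf c_j)$ for a list of length $2k+1$. If $n_j\le k$, then $V_j=H$.

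For $k=0$, take $U=I$ and $\mathbf c_j=(0)$, so that $V_j$ consists of the constants.

The first $k$ answers determine the next query $(x,r)$. For each $j$ with $n_j>k$, change $U_j$ on $V_j^\perp$ so that $U_j^{-1}(\pi x)_j\in V(\mathbf c_j,0)$. This is possible because $V(\mathbf c_j,0)$ has one more dimension than $V_j$. Solve (4.8), and replace $\mathbf c_j$ by $(\mathbf c_j,0,c_j')$, with $c'_j$ supplied by (4.9). The new subspaces contain all blocks of both $U^{-1}\pi x$ and $u$. So the first property holds for $k+1$.

If $k+1=n_j$, the approximation $\bar x_{n_j}$ is now determined. We may still compose $U_j$ with the reflection which fixes $V_j$ and negates $V_j^\perp$. By (4.10), the two possible values of $U_jw_j$ are at least $\eta_j$ apart. By (4.7), $(\pi v)_j=\mu_jU_jw_j$, where $\mu_j\ge\eta_j^{q-2}$ does not depend on $U$. One of the two choices therefore gives
$$\|(\pi\bar x_{n_j})_j-(\pi v)_j\|\ge\tfrac12\eta_j^{q-1}=\tfrac12\Lambda_j^{-1/(p-2)}.$$
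Make this choice and set $V_j=H$, so that $U_j$ is never changed again.

Each $U_j$ is fixed after finitely many steps. The resulting family is consistent with all the answers, and $B^U$ satisfies (4.6). □

Taking first a single block with $m_1=1$, and then $n_j=2^j$ with $m_j=j(j+1)$, we obtain the following.

**Corollary 4.5.** *In $L^p[0,1]$ with $p>2$, the order $n^{-1/(p-2)}$ of Theorem 3.5(ii) is the best possible worst-case order under (R) for deterministic resolvent methods. Moreover, for each such method there is one maximal monotone operator satisfying (R) for which*
$$\|\bar x_n-v\|\ge c\,(n\log^2n)^{-1/(p-2)},\qquad n=2,4,8,\dots.$$
*In particular, the method does not converge linearly for this operator.*

## 5. Applications

Let $f:E^*\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Then $\partial f\subset E^*\times E$ is maximal monotone [19], and (1.2) for $B=\partial f$ takes the form
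$$\begin{aligned}z_n^*&=\operatorname*{arg\,min}_{y^*\in E^*}\Bigl\{f(y^*)+\frac1{2r_n}\phi(x_n,J^{-1}y^*)\Bigr\},\\x_{n+1}&=\alpha_nx_n+(1-\alpha_n)J^{-1}z_n^*.\end{aligned}\tag{5.1}$$
The slow examples of Theorems 4.2 and 4.3 are built from rotations. For minimization, the rate of Theorem 3.5(ii) is reached without an anchor.

**Theorem 5.1.** *Let $E$ be $p$-uniformly convex with $p>2$, let $\partial f$ satisfy (R), and let $\|x\|,\|v\|\le M$. If $0\le\alpha_n\le\bar\alpha<1$ and $r_n\ge rn^\sigma$ with $r>0$ and $\sigma>-1$, then (5.1) with $x_1=x$ satisfies*
$$\|x_n-v\|\le Cn^{-(\sigma+1)/(p-2)},$$
*where $C$ is uniform in the sense of Section 3.*

*Proof.* We first recall why (R) implies quadratic growth; see also [20]. Let $t=\|u-v^*\|\in(0,4M]$ and $\varepsilon=f(u)-f(v^*)<\infty$. A minimizer $u'$ of $f+(2\varepsilon/t)\|\cdot-u\|$ satisfies $\|u'-u\|\le t/2$, and $\partial f(u')$ contains an element of norm at most $2\varepsilon/t$. By (R), either $2\varepsilon/t>\tau$ or $t/2\le2l\varepsilon/t$. In both cases $\varepsilon\ge ct^2$.

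The rest is a one-step estimate of the kind used in [11]. Let $y\in\Omega$, $a=\phi(y,v)>0$ and $z=J_{r_k}y$. By (2.1), the subgradient inequality and (2.6),
$$a-\phi(z,v)\ge2r_k\bigl(f(Jz)-f(v^*)\bigr)\ge cr_k\|Jz-v^*\|^2\ge cr_k\,\phi(z,v)^{2/q}.$$
Here $2/q=1+(p-2)/p$. Considering separately $\phi(z,v)\le a/2$ and $\phi(z,v)>a/2$, we get
$$a-\phi(z,v)\ge c\,a\min\{1,r_k/K(a)\}.$$
Now follow the proof of Theorem 3.3 with $s=1$. Under (3.4), estimate (3.5) is replaced by $a_{2n}\le a_n\exp(-c\min\{n,\varepsilon^{-1}\})$, with the constant $\varepsilon$ of (3.4). Lemma 2.4 completes the proof. □

Our last result shows that the assumptions on the modulus of convexity are necessary for these uniform rates. Let $\mathcal R$ be the class of maximal monotone operators satisfying (R) with $l=1$ and $\tau=\infty$.

**Theorem 5.2.** *Let $E$ be smooth and uniformly convex.*

(i) *$E$ is $2$-uniformly convex if and only if there are $C>0$ and $\theta\in(0,1)$ such that*
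$$\|J_1^nx-v\|\le C\theta^n\|x-v\|$$
*for all $B\in\mathcal R$, $x\in E$ and $n\ge1$.*

(ii) *For $p>2$, $E$ is $p$-uniformly convex if and only if there is $C>0$ such that*
$$\|J_1^nx-v\|\le Cn^{-1/(p-2)}$$
*whenever $B\in\mathcal R$ is a subdifferential, $\|x\|,\|v\|\le1$ and $n\ge1$.*

*Proof.* Let $E$ be $2$-uniformly convex; here we adapt Rockafellar's argument [1]. For $p=2$ and $\tau=\infty$, the constants in Lemmas 2.2 and 3.1 do not depend on $M$. By Lemma 2.1, $\phi(J_1y,v)\le(1-c)\phi(y,v)$ for all $y$. For $z=J_1x$, monotonicity and (R) give
$$\begin{aligned}\phi(z,v)&\le2\langle z-v,Jz-v^*\rangle\le2\langle x-v,Jz-v^*\rangle\\&\le2\|x-v\|\,\|x-z\|\le2\|x-v\|\bigl(\|x-v\|+C\phi(z,v)^{1/2}\bigr).\end{aligned}$$
Thus $\phi(z,v)\le C\|x-v\|^2$, and (2.5) gives the estimate in (i). If $E$ is $p$-uniformly convex with $p>2$, the estimate in (ii) follows from Theorem 5.1.

For the converses, let $x\ne v$ lie in the unit ball and put $t=\|Jx-Jv\|$. Take $f=\frac12\|\cdot-Jv\|^2$, so that $\partial f=J^{-1}(\cdot-Jv)\in\mathcal R$. Let $y_n=J_1^nx$. By (5.1), $f(Jy_n)$ is nonincreasing. Hence $\|y_n-y_{n+1}\|=\|Jy_{n+1}-Jv\|\le t$, and
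$$\|x-v\|\le nt+\|J_1^nx-v\|.$$
In (i), choose $n$ with $C\theta^n\le1/2$. In (ii), choose $n=\lceil t^{-(p-2)/(p-1)}\rceil$. We obtain
$$\|x-v\|\le C\|Jx-Jv\|^{q-1},$$
with $p=q=2$ in case (i).

So $J^{-1}$, which is the derivative of $\frac12\|\cdot\|^2$ on $E^*$, is Hölder continuous of order $q-1$ on the unit ball, and by homogeneity on every ball. Integration along segments shows that the modulus of smoothness of $E^*$ is $O(t^q)$. Therefore $E$ is $p$-uniformly convex. □
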